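# The Range–Width Trade-off for Random Vector Functional Link Networks on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

A random vector functional link network has two design parameters: the number $n$ of hidden nodes and the range $\Omega$ of its random inner weights. We determine how they jointly govern approximation on an unknown $d$-dimensional manifold in $\mathbb R^N$, for the activation functions $\tanh$ and $\operatorname{sech}$. We construct a smooth manifold, and on it a function of smoothness $s$, for which the error is at least $(n\Omega^{N-d})^{-s/N}$, up to logarithms, whenever $1\le\Omega\le n^{1/d}$. No restriction is placed on the output weights. We prove a matching upper bound on every smooth graph. Thus a network with bounded range can suffer the full curse of the ambient dimension, even on a curve, and the intrinsic rate $n^{-s/d}$ requires a range of order $n^{1/d}$. We also deduce a lower bound for pseudoinverse training on noisy data.

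**Keywords:** Random Vector Functional Link, random features, function approximation, smooth manifold, curse of dimensionality

## 1 Introduction

A random vector functional link (RVFL) network is a function

$$f_n(x)=\sum_{i=1}^n v_i\,\rho(\langle w_i,x\rangle+b_i),\qquad x\in\mathbb R^N,$$

in which the pairs $(w_i,b_i)$ are drawn independently at random and only the output weights $v_i$ are fitted [10]. Training is then a linear least-squares problem. The user must still choose the width $n$ and the range $\Omega$, that is, the size of the weights $w_i$.

Needell, Nelson, Saab, Salanevich and Schavemaker [15] repaired the universal approximation theorem for these networks and turned to data on a $d$-dimensional submanifold of $\mathbb R^N$. They replaced $N$ by $d$ in their bounds by running one network in each chart of an atlas. Their construction has two costs. The atlas must be known or estimated, and the range must grow with the accuracy, which they note as a practical drawback [15, Remark 1]. It is natural to hope that both costs come from the proof, and that a plain network of moderate range finds the manifold by itself.

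On full-dimensional domains much more is now known. Uniform bounds for ReLU networks with Gaussian weights appear in [18]. Bach [2] bounded the number of random features through leverage scores, and Liu, Mao and Xu [12] obtained optimal Sobolev rates for linearized ReLU$^k$ networks. For smooth activations, Fu and Wang [7] obtained the optimal rate up to logarithms with a range close to $n^{1/N}$. Ming and Yu [14] proved spectral convergence for Fourier features, and Li, Mao and Xu [11] treated analytic activations on the sphere.

The available lower bounds do not address the question. Dimension counting [9, 17] applies to every $n$-dimensional space, so on a $d$-manifold it cannot give more than $n^{-s/d}$. Saturation theorems [13] use the finite smoothness of the activation. The Bernstein-type barrier for analytic activations in [1] assumes a bound on the output weights, and unregularized least squares obeys no such bound a priori.

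In this paper we show that the hope above is false, and we find the exact rate of exchange between width and range. The result is that the worst-case error is governed by the single number

$$k_*:=n^{1/N}\,\Omega^{1-d/N}.$$

### 1.1 Notation

Throughout, $\rho$ is $\tanh$ or $\operatorname{sech}$; the latter is the activation used in the experiments of [15]. We write $V_n$ for the span of the $n$ hidden nodes and put $L:=\log n$. Positive constants $C,c$ may change from line to line. They may depend on $N$, $d$, $s$ and the domain, but not on $n$, $\Omega$ or the output weights. All statements are for $n$ larger than such a constant.

We write $C^s$ for the Hölder–Zygmund space, which is the usual Hölder space when $s$ is not an integer. The sum of the moduli of the coefficients of a polynomial $P$ is $\|P\|_1$. The uniform probability measure on $\mathbb S^{N-1}$ is $\sigma$, and $\mathrm i=\sqrt{-1}$.

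A *smooth $d$-graph* is a set $\{u+h(u):u\in U\}$, where $U$ is a closed ball in a $d$-dimensional subspace $E$ and $h:E\to E^\perp$ is $C^\infty$. It is a compact manifold with boundary that has a single chart. The network knows neither $E$ nor $h$.

### 1.2 Main results

We state the results here for the distribution

$$w=\Omega\omega,\qquad b=-\Omega p,\qquad \omega\sim\sigma,\quad p\sim\mathrm{Unif}([-4,4])\ \text{ independent}.\tag{1}$$

The first result is the lower bound.

**Theorem 1.** *Let $1\le d<N$. There is a smooth $d$-graph $\mathcal M$ in the unit ball of $\mathbb R^N$, and for every $s>0$ a function $f\in C^s(\mathbb R^N)$, with the following property. For all large $n$ and all $1\le\Omega\le n^{1/d}$, with probability at least $1-1/n$,*

$$\inf_{f_n\in V_n}\|f-f_n\|_{L^2(\mathcal M)}\ \ge\ L^{-C}\,k_*^{-s}.$$

The manifold and the function do not depend on $n$ or $\Omega$. The precise version, Theorem 4, also covers closed manifolds and a large class of distributions, including that of [10, 15]. The second result shows that the bound is sharp.

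**Theorem 2.** *Let $\mathcal M$ be any smooth $d$-graph in the unit ball, let $s>0$, and let $1\le\Omega\le(n/L^{2N+2})^{1/d}$. With probability at least $1-1/n$, every $f\in C^s(\mathbb R^N)$ satisfies*

$$\inf_{f_n\in V_n}\|f-f_n\|_{L^\infty(\mathcal M)}\ \le\ C\,L^{2s/N}\,k_*^{-s}\,\|f\|_{C^s}.$$

A more general version is Theorem 5.

**Remark 1.**

1. Put $\Omega=n^{\theta/d}$ with $0\le\theta<1$. Up to logarithms, the worst-case rate over smooth $d$-graphs is exactly $n^{-s/d_{\rm eff}}$, where
$$\frac1{d_{\rm eff}}=\frac{\theta}{d}+\frac{1-\theta}{N}.$$
The intrinsic rate is reached at $\Omega\approx n^{1/d}$ and not before. The classical scaling $\Omega\approx n^{1/N}$ of Nguyen and Widrow [16] gives $d_{\rm eff}>N/2$.

2. At bounded range, the charts of [15] give a real gain. With the chart, Theorem 5 applied in $\mathbb R^d$ reaches accuracy $\varepsilon$ with about $\varepsilon^{-d/s}$ nodes. Without it, about $\varepsilon^{-N/s}$ nodes can be necessary.

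3. The idea that a smooth curve can look full-dimensional to holomorphic functions goes back to Diederich and Fornæss [5]; see [6] for a quantitative notion of dimension. The main work here is to capture the dependence on $\Omega$. We do this by showing that a network which is bounded on $\mathcal M$ must satisfy sharp bounds on its individual output weights.

The effect of noise on the training of the output weights is left open in [15]. Theorem 1 has the following consequence.

**Theorem 3.** *In the setting of Theorem 1, let $X_1,\dots,X_m$ be independent and uniform on $\mathcal M$, with $m\ge n$. Let $Y_t=f(X_t)+\xi_t$, where the noise is independent, centered and of unit variance. The network $\hat f$ fitted by the Moore–Penrose pseudoinverse satisfies*

$$\mathbb E\|f-\hat f\|_{L^2(\mathcal M)}^2\ \ge\ (\log m)^{-C}\,\big(m\,\Omega^{N-d}\big)^{-2s/(2s+N)}.$$

At bounded range this is the regression rate of the full ambient cube.

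### 1.3 Organization

Section 2 collects standard tools. Theorems 1, 2 and 3 are proved in Sections 3.1, 3.2 and 3.3. The proofs of the technical lemmas are postponed to Section 3.4. Section 4 discusses what remains open.

## 2 Materials and Methods

### 2.1 The activation functions

Both activations have a partial fraction expansion

$$\rho(z)=\sum_{l\in\mathbb Z}\frac{\epsilon_l}{z-\mathrm i\pi(l+\frac12)},\qquad|\epsilon_l|=1.\tag{2}$$

It converges locally uniformly off the poles when the terms $l$ and $-1-l$ are paired. We have $|\rho|\le1$ on $\mathbb R$, and

$$|\rho(z)|\le C\quad\text{whenever }|\operatorname{Im}z|\le\max(1,|\operatorname{Re}z|).\tag{3}$$

The modulus of the Fourier transform of $\rho'$ is $\pi t/\sinh(\pi t/2)$ or $\pi|t|/\cosh(\pi t/2)$. In both cases

$$|\widehat{\rho'}(t)|\ge|t|e^{-\pi|t|/2}.\tag{4}$$

### 2.2 Polynomials

Markov's inequality states that a polynomial $g$ of degree at most $D$ satisfies $\|g'\|_\infty\le D^2\|g\|_\infty$ on $[-1,1]$.

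The Remez inequality of Brudnyi and Ganzburg [3] states that $\sup_Q|g|\le(4r|Q|/|F|)^D\sup_F|g|$ for a convex body $Q\subset\mathbb R^r$ and a measurable $F\subset Q$. Also $\|g\|_1\le C^D\sup_{[-1,1]^r}|g|$. Hence, for complex $g$ of degree at most $D$, for $R\ge1$ and for $0<\varepsilon<1$,

$$\big|\{x\in[-R,R]^r:|g(x)|<(c\varepsilon R^{-r})^D\|g\|_1\}\big|\le\varepsilon.\tag{5}$$

**Lemma 1.** *If $|w|\le n$ and $b\in\mathbb R$, there is a polynomial $g$ of degree at most $n^5$ in each variable such that*

$$|\partial^\alpha(\rho(\langle w,x\rangle+b)-g(x))|\le e^{-n^3}\qquad\text{for }x\in[-1,1]^N,\ |\alpha|\le n^2.$$

*Proof.* By (3), the node is holomorphic and bounded on a product of Bernstein ellipses with parameter $1+c/n$. Its truncated Chebyshev series has error at most $n^Ce^{-cn^4}$ on the product of ellipses with parameter $1+c/(2n)$. This set contains a polydisc of radius $c/n^2$ about each point of the cube. Now apply Cauchy's estimates. $\square$

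### 2.3 Windows and cutoffs

We use the classical iterated convolutions; see [8, §§1.3–1.4]. Let $\chi_0$ be the convolution of the uniform probability densities on $[-\frac1{3Ll},\frac1{3Ll}]$ for $1\le l\le n^2$. Its Fourier transform is

$$S(z)=\prod_{l=1}^{n^2}\frac{\sin(z/(3Ll))}{z/(3Ll)}.$$

**Lemma 2.** *The density $\chi_0$ is supported in $[-1,1]$ and bounded by $2L$, and $\|\chi_0^{(q)}\|_{L^1}\le q!\,(3L)^q$ for $q\le n^2/2$. If $0\le R\le n^2$, $z\in\mathbb C$ and $|z|\ge R$, then*

$$|S(z)|\le3e^{|\operatorname{Im}z|}e^{-R/(9L)}.$$

*If also $R\ge18L$, then $\int_{|t|>R}|S(t)|\,dt\le6Re^{-R/(9L)}$.*

*Proof.* The half-lengths of the intervals sum to at most $1$. The first factor is bounded by $2L$, and the derivative of the $l$-th factor has total variation $3Ll$. For the remaining claims, use $|\sin z/z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$. With $q=\lfloor R/(3eL)\rfloor$, the first $q$ factors give $|S(z)|\le e^{|\operatorname{Im}z|}e^{-q}(R/|z|)^q$. $\square$

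The same construction gives, for each integer $Q\ge1$, a smooth cutoff $\theta:\mathbb R^N\to[0,1]$ with

$$\theta=1\text{ on }\{|\xi|\le1\},\qquad\theta=0\text{ on }\{|\xi|\ge2\},\qquad|\partial^\alpha\theta|\le(CQ)^{|\alpha|}\ \text{ for }|\alpha|\le Q,\tag{6}$$

where $C$ does not depend on $Q$ [8, Theorem 1.4.2].

### 2.4 Matrix concentration

We use the matrix Chernoff inequality [19]. Let $X_1,\dots,X_n$ be independent positive semidefinite $T\times T$ matrices with mean $I$ and norm at most $R$. Then $\frac1n\sum X_i\succeq\frac12I$ with probability at least $1-Te^{-n/(8R)}$.

## 3 Results

### 3.1 Proof of Theorem 1

We first describe the distributions to which the lower bound applies.

**Definition 1.** The distribution of $(w,b)$ is *$(\Omega,A)$-regular* if:

- $|w|\le\Omega$ and $|b|\le A\Omega$ almost surely;
- $\mathbb P(|w|\le t)\le At$ for all $t>0$;
- the law of $(|w|,w/|w|,b)$ is at most $A\,\nu\otimes\sigma\otimes(db/\Omega)$ for some probability measure $\nu$.

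The distribution (1) is $(\Omega,4)$-regular. Uniform weights and biases in a centered cube are regular with constant $A$, where $\Omega$ is the radius of the cube. So is the distribution of [10, 15], whose bias is conditionally uniform on an interval of length comparable to $\Omega$. A Gaussian $\mathcal N(0,\Omega_0^2I)$ with $\Omega_0\ge1$ is $(\Omega,L)$-regular with $\Omega=C\Omega_0\sqrt L$, after conditioning on an event of probability at least $1-n^{-3}$.

**Theorem 4.** *Let $1\le d<N$. Let $\mathcal M_0$ be a compact smooth $d$-manifold in the open unit ball, with or without boundary, that contains an open piece of a $d$-plane. There are arbitrarily $C^\infty$-small perturbations $\mathcal M$ of $\mathcal M_0$, supported in that piece, with the following property.*

*Let $x_1$ be a coordinate along the plane, let $s>0$, and put*

$$f(x)=\sum_{j\ge1}2^{-js}\cos(2^jx_1).$$

*Suppose that $n$ is large, $1\le\Omega\le n^{1/d}$, and the nodes are drawn independently from an $(\Omega,L)$-regular distribution. Then, with probability at least $1-1/n$,*

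$$\inf_{G\in V_n}\|f-G\|_{L^2(\mathcal M)}\ge cL^{-2d}\,(L^{21}k_*)^{-s}.$$

The lacunary series $f$ belongs to $C^s$. Taking $\mathcal M_0$ to be a flat disc gives Theorem 1. Any compact manifold acquires a flat piece after a $C^1$-small perturbation.

*Proof.* The proof has four steps. We will often use that $\Omega\le k_*\le n$.

**Step 1: the manifold.** After a rotation, the plane is parallel to $\mathbb R^d\times\{0\}$. Inside the flat piece choose disjoint closed cubes $Q_J$, $J\ge J_0$, with centers $x_J$ and half-sides $r_J=J^{-2}$, accumulating at one point. Near $Q_J$ use the coordinates $(u,y)=(x-x_J)/r_J\in\mathbb R^d\times\mathbb R^{N-d}$. Put

$$\varepsilon_J=e^{-J^2},\qquad\tau_J=e^{-J^3}.$$

Choose at most $2^{CJ}$ points $(u_a,y_a)$ that are $2^{-11J}$-dense in $[-1,1]^N$. We may require the $u_a$ to be at distance at least $2^{-CJ}$ from each other and from the boundary of $[-1,1]^d$. Let $\varphi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[-1,1]^d$ and supported in $[-2,2]^d$. Replace $Q_J$ by the graph

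$$y=\tau_J\sum_a y_a\,\varphi\big((u-u_a)/\varepsilon_J\big).$$

For large $J_0$ the bumps are disjoint. In the original coordinates, their derivatives of order $q$ are at most $C_q\tau_J(r_J\varepsilon_J)^{-q}$, and these bounds are summable in $J$. So the result $\mathcal M$ is a smooth manifold, and it tends to $\mathcal M_0$ in $C^\infty$ as $J_0\to\infty$.

Given $n$, take $J=\lceil\log_2n\rceil$, drop the index $J$, and work in the coordinates $(u,y)$. A node $(w,b)$ becomes $(rw,\,b+\langle w,x_J\rangle)$. Since $r\ge L^{-3}$, the new distribution is $(\Omega,L^4)$-regular. We keep the notation $(w_i,b_i)$ for the new nodes and set

$$k_0:=L^4k_*,\qquad k_1:=L^8k_0.$$

**Step 2: the bumps control all derivatives.** For $G=\sum_iv_i\rho(\langle w_i,\cdot\rangle+b_i)$ define

$$[G]:=\max_{|\alpha|\le n^2}\ e^{-|\alpha|L^4}\sup_{u\in[-1,1]^d}|\partial^\alpha G(u,0)|.$$

Here $\alpha$ ranges over derivatives in all $N$ variables.

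**Lemma 3.** *Every $G\in V_n$ satisfies $[G]\le2(r\varepsilon)^{-d/2}\|G\|_{L^2(\mathcal M)}+3e^{-n^3}\|v\|_1$.*

**Step 3: the derivatives control the output weights.** Write the first $d$ coordinates of $w_i$ as $a_ie_i$, with $a_i>0$ and $e_i\in\mathbb S^{d-1}$. Put

$$p_i=-\frac{b_i}{a_i},\qquad\eta_i=\frac{\pi}{2a_i},\qquad\varrho_i=\min\Big\{\tfrac14,\ \eta_i+\big(|p_i|-\tfrac14\big)_+\Big\}.$$

On the plane $y=0$, node $i$ equals $\rho(a_i(\langle e_i,u\rangle-p_i))$. Its nearest poles are at $\langle e_i,u\rangle=p_i\pm\mathrm i\eta_i$, so $\varrho_i$ measures their distance from the middle of the cube. Note that $\eta_i\ge1/\Omega$ and $\varrho_i\ge1/(4\Omega)$. The next lemma is the core of the proof.

**Lemma 4.** *With probability at least $1-1/n$, every $v\in\mathbb R^n$ satisfies*

$$\text{(a)}\quad\|v\|_1\le e^{k_1}[G],\qquad\qquad\text{(b)}\quad|v_i|\le\exp(L^{12}k_0\,\varrho_i)\,[G]\quad\text{for all }i.$$

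Work on this event, and let $\|f-G\|_{L^2(\mathcal M)}\le1$. Since $k_1\le n^2$, part (a) lets us absorb the last term in Lemma 3. This gives

$$[G]\le C(r\varepsilon)^{-d/2}\le e^{CL^2}.\tag{7}$$

**Step 4: a frequency that the network misses.** Let $\chi$ be the product of $d$ dilated copies of $\chi_0$, a probability density supported in $\{|u|\le1/8\}$. Choose $j$ such that $\lambda:=2^jr$ lies in $[L^{14}k_0,2L^{14}k_0)$, and define

$$I(g)=\int g(u,0)\,\chi(u)\,e^{-\mathrm i\lambda u_1}\,du.$$

Let $\phi_i$ denote node $i$ on the plane. By (3), it is holomorphic and bounded within complex distance $\varrho_i/4$ of the support of $\chi$. Indeed, if $|p_i|\le1/4$, then the argument of $\rho$ has imaginary part at most $a_i\eta_i/4<1$. If $|p_i|>1/4$, its imaginary part is at most $a_i/16$ and its real part is at least $a_i/16$ in modulus.

Cauchy's estimates, Lemma 2 and $q$ integrations by parts now give $|I(\phi_i)|\le C\big(CLq/(\lambda\varrho_i)\big)^q$. Taking $q=\lfloor c\lambda\varrho_i/L\rfloor$ yields $|I(\phi_i)|\le Ce^{-c\lambda\varrho_i/L}$. By Lemma 4(b) and (7),

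$$|I(G)|\le Cn\,e^{CL^2}\max_i e^{-L^{12}k_0\varrho_i}\le e^{-L^2}.$$

The term of $f$ with frequency $\lambda$ contributes $2^{-js}/2$ in modulus to $I(f)$. All other frequencies of $f$, positive or negative, are at distance at least $\lambda/2$ from $\lambda$. By Lemma 2 they contribute at most $Ce^{-c\lambda/L}$. Hence

$$|I(f-G)|\ge2^{-js}/4,\qquad\text{where }2^j\le2L^{21}k_*.$$

Outside the bumps, the flat cube is part of $\mathcal M$. By Cauchy–Schwarz, this part contributes at most

$$r^{-d/2}\|\chi\|_{L^2}\|f-G\|_{L^2(\mathcal M)}\le CL^{2d}\|f-G\|_{L^2(\mathcal M)}$$

to $I(f-G)$. The bases of the bumps have total measure at most $n^C\varepsilon^d$. By (7) they contribute at most $n^C\varepsilon^{d/2}$, which is smaller than any power of $1/n$. The theorem follows. $\square$

### 3.2 Proof of Theorem 2

Let $E\subset\mathbb R^N$ be a subspace, let $\Pi$ be the orthogonal projection onto $E$, and put $\omega^\perp=\omega-\Pi\omega$.

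**Definition 2.** Let $1\le q\le N$. A compact subset $K$ of the unit ball satisfies the *slab condition of order $q$ along $E$* if there are $A_0,c_0>0$ such that every slab

$$\{x\in K:|\langle\omega,x\rangle-p|\le\delta\},\qquad|\omega|=1,\ |\omega^\perp|\le c_0,\ p\in\mathbb R,\ 0<\delta\le1,$$

can be covered by $A_0\delta^{1-q}$ balls of radius $\delta$.

**Theorem 5.** *Let $K$ satisfy the slab condition of order $q$ along $E$. Let $s>0$, and draw the nodes from (1) with $1\le\Omega\le(n/L^{2N+2})^{1/q}$. With probability at least $1-1/n$, every $g\in C^s(E)$ satisfies*

$$\inf_{f_n\in V_n}\|g\circ\Pi-f_n\|_{L^\infty(K)}\le C\big(n\,\Omega^{N-q}/L^2\big)^{-s/N}\|g\|_{C^s}.$$

A smooth $d$-graph over $E$ satisfies the condition with $q=d$. To see this, choose $c_0$ such that $|\Pi\omega|\ge1/2$ and $|\omega^\perp|\operatorname{Lip}(h)\le1/4$. Cover $U$ by $C\delta^{1-d}$ tubes of width $\delta$ parallel to $\Pi\omega$. Two points of the slab lying over points $u,u'$ of one tube satisfy

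$$2\delta\ge\tfrac12|u-u'|-C\delta-\tfrac14|u-u'|,$$

so they are within $C\delta$ of each other. Taking $g(u)=f(u+h(u))$, cut off outside a neighborhood of $U$, gives Theorem 2.

**Remark 2.** There are three further examples.

1. Every compact subset of the unit ball satisfies the condition with $E=\mathbb R^N$ and $q=N$.
2. Every compact $d$-manifold with $d<N$ satisfies it with $E=\mathbb R^N$ and $q=d+1$.
3. Let $d\ge2$. Every $C^2$-small perturbation in $\mathbb R^N$ of a round sphere in a $(d+1)$-dimensional subspace $E$ satisfies it with $q=d$. Indeed, the height functions in question have only a nondegenerate maximum and minimum, so the slabs have volume $O(\delta)$. This includes the example $\mathbb S^2\subset\mathbb R^{20}$ of [15].

*Proof of Theorem 5.* Put $\gamma=(n/(\Omega^qL^2))^{1/N}$, so that $L^2\le\gamma\le n$. For a signed measure $\mu$ on $K$, with total variation $\|\mu\|$, define

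$$F_\mu(\omega,p)=\int\rho\big(\Omega(\langle\omega,x\rangle-p)\big)\,d\mu(x),\qquad Z(\omega,p)=\exp\big(-\gamma p^2-16\gamma|\omega^\perp|^2/c_0^2\big).$$

Multiplying each node by the number $Z(\omega,p)$ does not change $V_n$. This weight suppresses the directions for which the slab condition may fail, and it yields the following inequality.

**Lemma 5.** *With the expectation taken over (1),*

$$\sup|ZF_\mu|^2\le C\Omega^q\gamma^N\big(\mathbb E|ZF_\mu|^2+e^{-32\gamma}\|\mu\|^2\big).$$

**Step 1: sampling.** We pass from Lemma 5 to the sample as in [2, 4]. The polynomials of degree at most $n^5$ in each variable, restricted to $K$, form a space of dimension $T\le n^C$. Choose $x_1,\dots,x_T\in K$ maximizing the modulus of its Vandermonde determinant. The associated Lagrange polynomials are then bounded by $1$ on $K$.

So each $\mu$ with $\|\mu\|\le1$ agrees on this space with a measure $\mu'=\sum_tc_t\delta_{x_t}$, where $|c_t|\le1$. By Lemma 1,

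$$|F_\mu-F_{\mu'}|\le(T+1)e^{-n^3}\le e^{-16\gamma}.$$

Let $z=(ZF_{\delta_{x_t}})_{t\le T}$, $\Sigma=\mathbb Ezz^\top$ and $\lambda=Te^{-32\gamma}$. The matrix

$$(\Sigma+\lambda I)^{-1/2}(zz^\top+\lambda I)(\Sigma+\lambda I)^{-1/2}$$

has mean $I$. By Lemma 5, its norm is at most $C\Omega^q\gamma^N=Cn/L^2$. By Section 2.4, with probability at least $1-Te^{-cL^2}\ge1-1/n$,

$$\Sigma\preceq\frac2n\sum_iz_iz_i^\top+\lambda I.$$

Work on this event. Let $\mu$ annihilate $V_n$, with $\|\mu\|\le1$. Then $F_\mu$ vanishes at all the sampled parameters, so $\mathbb E|ZF_{\mu'}|^2\le(2+T^2)e^{-32\gamma}$. Lemma 5, applied to $\mu'$, gives

$$\sup|ZF_\mu|\le n^Ce^{-16\gamma}\le e^{-15\gamma}.$$

In particular, $|F_\mu(\omega,p)|\le e^{-6\gamma}$ for all unit vectors $\omega\in E$ and all $|p|\le3$.

**Step 2: deconvolution.** Fix a unit vector $\omega\in E$ and write $F(p)=F_\mu(\omega,p)$. For $p\ge2$ put $\zeta=e^{-\Omega(p-2)}$ and $a=e^{-\Omega(2-\langle\omega,x\rangle)}\le1/e$. Up to sign, the integrand defining $F$ is

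$$\frac{1-a^2\zeta^2}{1+a^2\zeta^2}\qquad\text{or}\qquad\frac{2a\zeta}{1+a^2\zeta^2}.$$

Thus $F(p)=H(\zeta)$, where $H$ is holomorphic and bounded by $C$ on $\{|\zeta|\le2\}$, and $|H|\le e^{-6\gamma}$ on $[1/e,1]$. The two-constants theorem gives $|H|+|H'|\le Ce^{-c\gamma}$ on $\{|\zeta|\le1\}$. The same argument applies for $p\le-2$.

It follows that $|F|\le Ce^{-c\gamma}$ on $\mathbb R$ and that $\int_{|p|\ge2}|F'|\le Ce^{-c\gamma}$. Since $|F''|\le C\Omega^2$, Landau's inequality bounds $F'$ on $[-2,2]$. Altogether $\|F'\|_{L^1}\le C\Omega e^{-c\gamma}$.

The Fourier transform of $F'$ at $t$ has modulus $|\hat\mu(t\omega)|\,|\widehat{\rho'}(t/\Omega)|$. By (4), and because $\gamma\ge L^2$, there is $c_1>0$ such that $|t|\,|\hat\mu(t\omega)|\le e^{-c\gamma}$ for $|t|\le k:=c_1\Omega\gamma$. Since $\hat\mu$ is $1$-Lipschitz, we conclude, with a smaller $c$, that

$$|\hat\mu(\xi)|\le2e^{-c\gamma}\qquad\text{for }\xi\in E,\ |\xi|\le k.$$

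**Step 3: duality.** After multiplying by a cutoff, we may assume that $g$ is supported in the ball of radius $2$. A smooth frequency truncation gives $g_k$ with spectrum in $\{|\xi|\le k\}$ such that

$$\|g-g_k\|_\infty\le Ck^{-s}\|g\|_{C^s},\qquad\|\hat g_k\|_{L^1}\le Ck^N\|g\|_{C^s}.$$

Hence $|\int g\circ\Pi\,d\mu|\le C(k^{-s}+k^Ne^{-c\gamma})\|g\|_{C^s}\le Ck^{-s}\|g\|_{C^s}$. By the Hahn–Banach theorem, the supremum of the left side over all such $\mu$ is the distance from $g\circ\Pi$ to $V_n$. Finally, $\Omega\gamma=(n\Omega^{N-q}/L^2)^{1/N}$. $\square$

### 3.3 Proof of Theorem 3

Normalize the volume of $\mathcal M$ to one. Let $\Psi$ be the $m\times n$ matrix of the node values at the data, and let $\Sigma$ be the Gram matrix of the nodes in $L^2(\mathcal M)$.

The points $X_t$ are almost surely distinct. The analytic functions $(\omega,b)\mapsto\rho(\Omega\langle\omega,X_t\rangle+b)$ are then linearly independent, since for generic $\omega$ they have different poles in $b$. So a nontrivial combination of them vanishes only on a null set. Adding the nodes one at a time shows that $\Psi$ has rank $n$ almost surely. In particular, $\Sigma$ is almost surely invertible.

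Put $B=\Sigma^{-1/2}\Psi^\top\Psi\Sigma^{-1/2}$. Averaging over the noise gives

$$\mathbb E_\xi\|f-\hat f\|^2\ge\operatorname{dist}(f,V_n)^2+\operatorname{tr}B^{-1}\ge\operatorname{dist}(f,V_n)^2+\frac{n^2}{\operatorname{tr}B}.$$

We have $\mathbb E\operatorname{tr}B=mn$. Jensen's inequality and Theorem 1 therefore give

$$\mathbb E\|f-\hat f\|^2\ge L^{-C}(n\Omega^{N-d})^{-2s/N}+\frac nm.$$

Now use $x+y\ge x^{N/(2s+N)}y^{2s/(2s+N)}$ and $L\le\log m$. $\square$

### 3.4 Proofs of technical lemmas

#### 3.4.1 Proof of Lemma 3

By Lemma 1, there is a polynomial $g$ of degree at most $n^5$ in each variable whose derivatives of order at most $n^2$ are within $e^{-n^3}\|v\|_1$ of those of $G$. Let $M$ be the maximum of $|g|$ on the box $[-1,1]^d\times[-\tau,\tau]^{N-d}$. Markov's inequality gives, on this box,

$$|\partial^\alpha g|\le(n^{10}/\tau)^{|\alpha|}M\le e^{|\alpha|L^4}M.$$

Hence $[G]\le M+e^{-n^3}\|v\|_1$.

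Rescale the box to the unit cube. Some point $(u_a,y_a)$ is within $n^{-11}$ of a maximum point of $|g|$. By Markov's inequality again, $|g|\ge M/2$ on the whole plateau $\{|u-u_a|_\infty\le\varepsilon,\ y=\tau y_a\}$. This plateau lies in $\mathcal M$ and has volume at least $(r\varepsilon)^d$. Therefore

$$M/2\le(r\varepsilon)^{-d/2}\|G\|_{L^2(\mathcal M)}+e^{-n^3}\|v\|_1.\qquad\square$$

#### 3.4.2 Operators that remove poles

To prove Lemma 4 we isolate one pole of one node. The use of annihilating polynomials is in the spirit of Prony's method and of Turán's power sum method [20]. Put

$$\beta_{il}=b_i-\mathrm i\pi(l+\tfrac12),\qquad\eta_{il}=|2l+1|\,\eta_i.$$

Let $P(w,\beta)$ be a homogeneous polynomial of degree $D\ge1$ in $N+1$ variables. Define the differential operator

$$T_PG(x)=\frac{(-1)^D}{D!}\,P(\partial_x,\partial_{x_0})\big[x_0^{-1}G(x/x_0)\big]\Big|_{x_0=1}.$$

It maps $(\langle w,x\rangle+\beta)^{-1}$ to $P(w,\beta)(\langle w,x\rangle+\beta)^{-D-1}$. So (2) gives

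$$T_PG(x)=\sum_{i=1}^n\sum_{l\in\mathbb Z}\frac{v_i\,\epsilon_l\,P(w_i,\beta_{il})}{(\langle w_i,x\rangle+\beta_{il})^{D+1}}.\tag{8}$$

Whenever we apply $T_P$, the polynomial $P$ will be divisible by a linear form in $w$. Its degree in $\beta$ is then at most $D-1$. For real $x$, the term $(i,l)$ is therefore at most $|v_i|\|P\|_1n^{CD}(1+|l|)^{-2}$. Thus (8) converges absolutely and uniformly on $\mathbb R^N$, and

$$|T_PG(x)|\le n^{CD}\|P\|_1\|v\|_1\qquad\text{for }x\in\mathbb R^N.\tag{9}$$

In the definition of $T_P$, each derivative in $x_0$ acts as $-(\langle x,\nabla\rangle+t)$ for an integer $1\le t\le D$. Expanding these operators, and using $(N+2D)^D\le C^DD!$, gives

$$|T_PG(u,0)|\le C^De^{DL^4}\|P\|_1[G]\qquad\text{for }u\in[-1,1]^d,\ D\le n^2.\tag{10}$$

Say that node $i$ is *$\delta$-close* to $(e,p)$ if $|\pm e_i-e|\le\delta$ and $|\pm p_i-p|\le\delta$ for one common choice of sign. All the randomness in Lemma 4 enters through the next statement.

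**Lemma 6.** *With probability at least $1-1/n$, we have $a_i\ge n^{-8}$ for all $i$, and the following holds for every $j$. In each of the cases below there is a homogeneous polynomial $P_0$ of positive degree with $\|P_0\|_1=1$ and $|P_0(w_j,\beta_{j0})|\ge n^{-C\deg P_0}$.*

1. *We can have $\deg P_0\le Lk_0$, with $P_0(w_i,\beta_{il})=0$ whenever $i\ne j$ and $|\beta_{il}|\le2|\beta_{i0}|$.*
2. *For any $e\in\mathbb S^{d-1}$, $|p|\le1$ and $1/\Omega\le\delta\le1$, we can have $\deg P_0\le Lk_0\delta$, with $P_0(w_i,\beta_{il})=0$ whenever $i\ne j$, node $i$ is $\delta$-close to $(e,p)$, and $\eta_{il}\le\delta$.*

*Proof.* Put $A=L^4$. By regularity, $|w_i|\ge n^{-4}$ and $a_i/|w_i|\ge n^{-4}$ for all $i$, except with probability $n^{-2}$.

*Counting the conditions.* In case 2 it suffices to treat a fixed $1/n$-net of at most $n^C$ triples $(e,p,\delta)$, at the cost of tripling $\delta$. Under $\sigma$, the direction $e_i$ is uniform on $\mathbb S^{d-1}$. The condition on $p_i$ confines $b_i$ to an interval of length $2\delta a_i\le2\delta\Omega$. So a node is $\delta$-close with probability at most $CA\delta^d$.

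Since $n\delta^d\ge1$, Chernoff's bound shows that at most $CLAn\delta^d$ nodes are $\delta$-close, for all triples in the net, except with probability $n^{-2}$. Each node has at most $C\Omega\delta$ poles with $\eta_{il}\le\delta$. Because $\Omega\delta\ge1$ and $d+1\le N$, the number of vanishing conditions is at most

$$CLA\,\frac{n}{\Omega^d}(\Omega\delta)^{d+1}\le CLA\,\frac{n}{\Omega^d}(\Omega\delta)^N=CLA\,(k_*\delta)^N.$$

This count is the source of $k_*$. In case 1 there are at most $CAn\Omega\le CAk_*^N$ conditions.

The homogeneous polynomials of degree $D$ form a space of dimension greater than $D^N/N!$. So in both cases a normalized $P_0$ of the stated degree exists, and it can be chosen as a function of the nodes other than $j$.

*The value at node $j$.* Condition on those nodes and fix a constant $C_0$. Let $D=\deg P_0$, and write $P_0=\sum_tR_t(w)\beta^{D-t}$ with $R_t$ homogeneous of degree $t$. Some $R_t$ has $\|R_t\|_1\ge1/(D+1)$.

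If $|R_t|$ is small on a subset of the sphere, it is at least as small on the cone joining that subset to the origin. Hence (5) gives $|R_t(\omega)|\ge n^{-CD}$ outside a set of $\sigma$-measure $n^{-C_0}$.

If $w/|w|$ is outside this set and $|w|\ge n^{-8}$, the polynomial $b\mapsto P_0(w,b-\mathrm i\pi/2)$ has coefficient norm at least $3^{-D}|R_t(w)|\ge n^{-CD}$. By (5) again, its modulus is at least $n^{-CD}$ on $[-A\Omega,A\Omega]$ outside a set of length $n^{-C_0}$.

By regularity, the two exceptional events have probability at most $CA^2n^{-C_0}$. Choose $C_0$ large and take a union bound over $j$ and the net. $\square$

From now on we work on the event of Lemma 6.

#### 3.4.3 Proof of Lemma 4(a)

Let $R_i=|\beta_{i0}|/|w_i|\le n^C$ and $H=\lceil L^3k_0\rceil$. Choose $j$ maximizing $|v_j|R_j^{-H}$, and put $\omega_j=w_j/|w_j|$. Take $P_0$ from case 1 of Lemma 6, and let

$$P_1(w,\beta)=\prod_{l\ne0,\ |\beta_{jl}|\le2|\beta_{j0}|}\big(|w_j|\beta-\beta_{jl}\langle\omega_j,w\rangle\big),\qquad P=P_0\,P_1\,\langle\omega_j,w\rangle^H.$$

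The product $P_1$ has at most $CL^4\Omega\le Lk_0$ factors. Each has modulus at least $\pi|w_j|\ge n^{-8}$ at $(w_j,\beta_{j0})$. Thus $\deg(P_0P_1)\le2Lk_0$.

Evaluate (8) at $x=0$. The term $(j,0)$ has modulus at least $|v_j|R_j^{-H}e^{-CL^2k_0}$. Every other nonzero term has $|\beta_{il}|>2|\beta_{i0}|$, and its modulus is at most

$$e^{CL^2k_0}\,|v_i|R_i^{-H}\,\big(|\beta_{i0}|/|\beta_{il}|\big)^H.$$

By the choice of $j$, these terms sum to at most $e^{CL^2k_0}2^{-H}|v_j|R_j^{-H}$. This is at most half of the main term. By (10),

$$|v_j|R_j^{-H}\le e^{CL^2k_0}|T_PG(0)|\le e^{CL^7k_0}[G].$$

Hence $\|v\|_1\le n^{CH}e^{CL^7k_0}[G]\le e^{k_1}[G]$. $\square$

#### 3.4.4 Proof of Lemma 4(b)

By part (a) we may normalize $[G]=1$. Put $\Delta=L^2k_1$ and

$$\Phi(\eta)=4\Delta\eta\big(1+\log^+(1/\eta)\big),\qquad W_i=\Phi(\eta_i)+4k_1\min\big\{\tfrac14,(|p_i|-\tfrac14)_+\big\}.$$

We claim that $|v_i|\le e^{W_i}$ for all $i$. This gives (b) when $\varrho_i<1/4$, and part (a) gives it when $\varrho_i=1/4$.

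Suppose the claim fails, and choose $j$ maximizing $|v_j|e^{-W_j}$. Then $W_j<k_1$ by part (a), so $|p_j|<1/2$ and $\eta_j<1/(4L^2)$. Put

$$\delta=L^2\eta_j,\qquad\kappa=4\Delta\log(1/\eta_j)\ge8\Delta.$$

We will use

$$\Phi(\eta_j)=(\kappa+4\Delta)\eta_j,\qquad\Phi(\eta)-\kappa\eta\le11\Delta\eta_j-4\Delta\eta\quad\text{for all }\eta>0.\tag{11}$$

For $\eta\le1$, the inequality follows from $x(2-\log x)\le e$ with $x=\eta/\eta_j$. For $\eta>1$, it follows from $\kappa\ge8\Delta$.

Take $P_0$ from case 2 of Lemma 6 for $(e_j,p_j,\delta)$, and let $P=P_0\cdot\langle(e_j,0),w\rangle$. Its degree $D$ satisfies

$$D\le2L^3k_0\eta_j=2L^{-7}\Delta\eta_j.\tag{12}$$

The operator $T_P$ removes the nearby poles of the other nodes. We suppress the remaining poles with a filter.

**The filter.** Write $u=(p_j+t)e_j+u'$ with $u'\perp e_j$. Let $\chi'(u')$ be a product of $d-1$ dilated copies of $\chi_0$, a probability density supported in $\{|u'|\le1/4\}$. If $d=1$, this variable is absent. Let

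$$\psi(t)=e^{\mathrm i(\kappa+\Delta)t}S(\Delta t),\qquad\Lambda(g)=\iint g(u)\,\psi(t)\,\chi'(u')\,dt\,du'.$$

Then $\psi(t)=\mathbb Ee^{\mathrm i\xi t}$ for an auxiliary random variable $\xi$ with values in $[\kappa,\kappa+2\Delta]$.

For $|t|\le1/4$, the point $u$ lies in the unit ball and we use (10). For $|t|>1/4$, we use (9), part (a), and the bound $\int_{|t|>1/4}|\psi|\le e^{-k_1}$ from Lemma 2. Together with (12), this gives

$$|\Lambda(T_PG(\cdot,0))|\le e^{CDL^4}\le e^{\Delta\eta_j/2}.\tag{13}$$

**The response to one pole.** For $e\in\mathbb S^{d-1}$, $p\in\mathbb R$ and real $\eta$ with $|\eta|\ge1/\Omega$, let

$$\mathcal R=\Lambda\big((\langle e,u\rangle-p-\mathrm i\eta)^{-D-1}\big).$$

Changing the signs of $e$, $p$ and $\eta$ together does not change $|\mathcal R|$. So assume $\zeta:=\langle e,e_j\rangle\ge0$, and put

$$\Gamma=\min\{1,\max(|e-e_j|,|p-p_j|)\}.$$

We claim that

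$$|\mathcal R|\le n^{CD}\exp\big(-\kappa|\eta|-c\Delta\Gamma/L\big).\tag{14}$$

If $\zeta=0$, then $\mathcal R=0$ because $\int\psi=0$. If $\zeta>0$, close the $t$-contour in the upper half-plane, where $\psi$ is bounded. This gives $\mathcal R=0$ for $\eta<0$. For $\eta>0$ it gives

$$\mathcal R=\frac{2\pi\mathrm i}{D!\,\zeta^{D+1}}\int\psi^{(D)}(t_0(u'))\,\chi'(u')\,du',\qquad t_0(u')=\frac{p-p_j\zeta-\langle e,u'\rangle+\mathrm i\eta}{\zeta}.\tag{15}$$

Since $\kappa\eta\ge1$, we have $\zeta^{-D-1}e^{-\kappa\eta/\zeta}\le3(D+1)!\,e^{-\kappa\eta}$. It therefore suffices to bound the integral in (15) by $n^{CD}e^{-\kappa\eta/\zeta}e^{-c\Delta\Gamma/L}$. There are two cases.

- Suppose $|e-e_j|\ge\Gamma/4$. The component $e'$ of $e$ orthogonal to $e_j$ has $|e'|\ge\Gamma/6$. The integral equals
$$\mathbb E\big[(\mathrm i\xi)^De^{\mathrm i\xi t_0(0)}\,\widehat{\chi'}(\xi e'/\zeta)\big].$$
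Here $|\xi e'/\zeta|\ge\Delta\Gamma$, so Lemma 2 gives the bound.

- Suppose $|e-e_j|<\Gamma/4$. Then $|p-p_j|\ge\Gamma$, and hence $|\operatorname{Re}t_0(u')|\ge\Gamma/2$ on the support of $\chi'$. By Lemma 2, $|\psi|\le Ce^{-\kappa\eta/\zeta}e^{-c\Delta\Gamma/L}$ on the circle of radius $1/(\kappa+2\Delta)$ about $t_0(u')$. Cauchy's estimate gives the bound.

This proves (14). For $(e,p,\eta)=(e_j,p_j,\eta_j)$, formula (15) also gives

$$|\mathcal R|=\frac{2\pi}{D!}\,\mathbb E\big[\xi^De^{-\xi\eta_j}\big]\ge n^{-CD}e^{-(\kappa+2\Delta)\eta_j}.$$

**Comparison of the terms.** Apply $\Lambda$ to (8), and let $B_{il}$ be the modulus of the term $(i,l)$. On the plane,

$$\langle w_i,x\rangle+\beta_{il}=a_i\big(\langle e_i,u\rangle-p_i-\mathrm i(2l+1)\eta_i\big),\qquad n^{-8}\le a_i\le n.$$

By Lemma 6 and the last estimate,

$$B_{j0}\ge|v_j|\,n^{-CD}e^{-(\kappa+2\Delta)\eta_j}.\tag{16}$$

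Let $\Gamma_i$ be the value of $\Gamma$ for node $i$. The choice of $j$ gives

$$|v_i|\le|v_j|\exp\big(\Phi(\eta_i)-\Phi(\eta_j)+4k_1\Gamma_i\big).$$

Also $|P(w_i,\beta_{il})|\le n^{CD}(1+\eta_{il})^D\le n^{CD}e^{\Delta\eta_{il}}$. By (12), any factor $n^{CD}$ is at most $e^{\Delta\eta_j}$. Moreover, $4k_1$ is negligible compared with $\Delta/L$. So (14), (16) and the identity in (11) give

$$\log\frac{B_{il}}{B_{j0}}\le\Delta\eta_{il}+\big(\Phi(\eta_i)-\kappa\eta_i\big)-8\Delta(\eta_{il}-\eta_i)-\Delta\eta_j-\frac{c\Delta\Gamma_i}{L}.$$

We check that the right side is at most $-\Delta\eta_{il}$ for every nonzero term other than $(j,0)$.

- If $i\ne j$, then by (11) it is at most $10\Delta\eta_j-3\Delta\eta_{il}-c\Delta\Gamma_i/L$. A term that $P_0$ does not remove has $\eta_{il}>\delta$ or $\Gamma_i\ge\delta$. Since $\delta=L^2\eta_j$, either condition suffices.

- If $i=j$, the terms with $l<0$ vanish. For $l\ge1$, the right side is at most $11\Delta\eta_j-7\Delta\eta_{jl}$, and $\eta_{jl}\ge3\eta_j$.

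Since $\Delta\eta_{il}\ge L^{10}|2l+1|$, the other terms sum to less than $B_{j0}/2$. Now (12), (13) and (16) give

$$|v_j|\le e^{(\kappa+3\Delta)\eta_j}<e^{\Phi(\eta_j)}\le e^{W_j}.$$

This contradicts the choice of $j$. $\square$

#### 3.4.5 Proof of Lemma 5

Let $\|\mu\|=1$, and let $\|ZF_\mu\|_2$ be the norm in $L^2(\sigma\otimes dp)$ over all $p\in\mathbb R$. Since $|F_\mu|\le1$,

$$\|ZF_\mu\|_2^2\le8\,\mathbb E|ZF_\mu|^2+Ce^{-32\gamma}.$$

Also $|ZF_\mu|\le e^{-16\gamma}$ when $|\omega^\perp|>c_0$. So it suffices to prove that, for $|\omega^\perp|\le c_0$,

$$|ZF_\mu(\omega,p)|\le C(\Omega^q\gamma^N)^{1/2}\|ZF_\mu\|_2+e^{-16\gamma}.\tag{17}$$

**An analytic symbol.** For $\xi=r\omega$ with $r>0$, put $H(\xi)=\int ZF_\mu(\omega,p)e^{-\mathrm irp}\,dp$. Since $ZF_\mu$ is real, Fourier inversion gives $|ZF_\mu(\omega,p)|\le\int_0^\infty|H(r\omega)|\,dr$. Moreover,

$$H(\xi)=\int e^{-\mathrm i\langle\xi,x\rangle}a_x(\xi)\,d\mu(x),$$

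where

$$a_x(\xi)=e^{-16\gamma|\omega^\perp|^2/c_0^2}\int_{\mathbb R}\rho(-\Omega t)\,e^{-\gamma(t+\langle\omega,x\rangle)^2}e^{-\mathrm irt}\,dt.$$

By (3), we may deform the contour in two ways.

First, move it to $\operatorname{Im}t=-1/\Omega$. This gives $|a_x(\xi)|\le Ce^{\gamma-r/\Omega}$. So the frequencies $r\ge20\gamma\Omega$ contribute at most $C\Omega e^{-19\gamma}$ to $\int|H|\,dr$.

Second, bend it to the two rays $\arg t=-\pi/8$ and $\arg t=-7\pi/8$. On these rays the Gaussian still decays, and $|e^{-\mathrm irt}|\le1$ for all complex $r$ with $|\arg r|\le\pi/8$. Continue $r=(\sum\xi_l^2)^{1/2}$, $\omega=\xi/r$ and the quadratic form $|\omega^\perp|^2$ holomorphically. Then $a_x$ extends holomorphically to a cone $\{|\operatorname{Im}\xi|<c|\operatorname{Re}\xi|\}$, where $|a_x|\le e^{C\gamma}$.

**Localization near $K$.** Take $\theta$ from (6) with $Q=\lceil C_1\gamma\rceil$. For $\lambda\in2^{\mathbb Z}$ define $U_\lambda$ by

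$$\widehat U_\lambda(\xi)=\big(\theta(\xi/\lambda)-\theta(2\xi/\lambda)\big)H(\xi).$$

Then $U_\lambda(y)=\int\mathcal K_x(y-x)\,d\mu(x)$, where $\widehat{\mathcal K}_x$ is the same cutoff times $a_x$. Cauchy's estimates, (6) and $Q$ integrations by parts give

$$|\mathcal K_x(y)|\le C\lambda^Ne^{C\gamma}\big(CQ/(\lambda|y|)\big)^Q,$$

with constants independent of $Q$. Fix $C_1$ large, then $C_2$ large, and put $\delta=C_2\gamma/\lambda$. The $L^1$ norm of $U_\lambda$ outside the $\delta$-neighborhood $K^\delta$ of $K$ is then at most $e^{-20\gamma}$.

**Use of the slab condition.** Every hyperplane orthogonal to $\omega$ meets $K^\delta$ in a set of $(N-1)$-dimensional volume at most

$$A_\lambda:=C(\delta^{N-q}+\delta^{N-1}).$$

For $\delta\le1$ this follows from the slab condition. For $\delta>1$ it follows from the boundedness of $K$. The Fourier slice theorem, Plancherel's theorem and Cauchy–Schwarz on each hyperplane give

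$$\int_{\mathbb R}\big|\widehat{U_\lambda\mathbf 1_{K^\delta}}(r\omega)\big|^2dr\le2\pi A_\lambda\|U_\lambda\|_{L^2}^2.$$

Polar coordinates give $\|U_\lambda\|_{L^2}^2\le C\lambda^{N-1}\|ZF_\mu\|_2^2$. Since $\widehat U_\lambda$ is supported in $\{|\xi|\le2\lambda\}$, we obtain

$$\int_0^\infty|\widehat U_\lambda(r\omega)|\,dr\le C(\lambda^NA_\lambda)^{1/2}\|ZF_\mu\|_2+C\lambda e^{-20\gamma}.$$

Finally, $\lambda^NA_\lambda\le C(\lambda^q\gamma^{N-q}+\lambda\gamma^{N-1})$. Summing the geometric series over $\lambda\le40\gamma\Omega$, and adding the high frequencies, proves (17). $\square$

## 4 Discussion

We have shown that the low intrinsic dimension of smooth data does not by itself help an RVFL network with activation $\tanh$ or $\operatorname{sech}$. In the worst case, the benefit of the manifold is exactly a factor $\Omega^{N-d}$ in the effective number of nodes, up to logarithms.

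The proofs suggest a simple way to read this law. The range divides the manifold into about $\Omega^d$ cells. Each cell receives about $n/\Omega^d$ degrees of freedom, and spends them on polynomials in all $N$ variables. The resulting local degree is $(n/\Omega^d)^{1/N}$, and multiplying by $\Omega$ gives $k_*$.

The proof of Theorem 4 uses only the part of $\mathcal M$ inside a box of thickness $e^{-J^3}$ about a flat cube. In the uniform norm, the same lower bound therefore holds on any set containing that box. So the obstruction also appears for flat data with extremely small noise in the normal directions.

Several questions remain.

1. The upper bound has the sharp exponent for graphs and for perturbed spheres of dimension at least two. For an arbitrary closed manifold we obtain it only with $d+1$ in place of $d$, because of nearly tangent hyperplanes. It is also proved only for the distribution (1).
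2. The manifold of Theorem 4 is smooth but not analytic, and we do not determine the trade-off on analytic manifolds.
3. The powers of $\log n$ and the dependence of the constants on $N$ have not been optimized.
4. Theorem 3 concerns $n\le m$ without regularization. The corresponding law for ridge regression and for interpolating networks is not addressed here.
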